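# Short proofs and sharp bounds for group-free group fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-free group fairness, introduced by Liu, Do, Usunier and Nickel, measures between-group inequality through a similarity kernel instead of group labels. Its main guarantee is that generalized entropy indices decompose additively over any column-normalized kernel. We prove this theorem in full by summing one scalar product rule. The proof uses no replication, no limiting argument and no earlier decomposition theorem. We then examine their second guarantee, an interval for the measure under confounding attributes. Examples with six individuals show that both endpoints are false as stated. We prove the interval in a few lines under one additional hypothesis, and we find the sharp interval without that hypothesis for kernels that are constant on their blocks.

## 1 Introduction

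Group fairness compares outcomes across demographic groups, but group labels are often unavailable. Liu et al. [7] replace group averages with averages weighted by similarity in a social network. They justify the resulting measure by showing that it is the between-group term in an exact decomposition of total inequality [7, Proposition 1]. They also state bounds on how far non-sensitive attributes can move it [7, Proposition 2].

Both arguments are indirect. The first starts from the classical theorem for partitions [9]. It replicates individuals to handle integer kernels, rescales to handle rational kernels, and reaches real kernels by uniform continuity. The second seeks extremal kernels through an exchange argument and then evaluates the measure on them.

We replace each argument with an identity. Our contributions are the following.

**Additive Decomposability.** We prove the decomposition at full strength, for every generalized entropy index including the two logarithmic ones (Proposition 1).

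**Counterexamples.** We show that the stated confounding bounds cannot be proved, because each of them fails (Section 3).

**Corrected Bounds.** We give a condition under which the stated bounds hold (Proposition 2), and sharp bounds that do not need it (Proposition 3).

The product rule we use is classical, and related decompositions are known for Jensen gaps. Section 4 compares these approaches with ours. All proofs are in Appendix A.

## 2 Method

We first treat the decomposition and then turn to confounding attributes.

### 2.1 Group-free group fairness

#### 2.1.1 Background

For $\alpha\in\mathbb R$ and $t>0$, let

$$
\phi(t)=\begin{cases}\dfrac{t^\alpha-1}{\alpha(\alpha-1)}&\alpha\notin\{0,1\},\\[2mm] -\log t&\alpha=0,\\ t\log t&\alpha=1.\end{cases}
$$

The generalized entropy of a positive vector $x$, with nonnegative weights $w\ne0$, is

$$
F(x,w)=\frac{\sum_j w_j\,\phi(x_j/m)}{\sum_j w_j},\qquad\text{where } m=\frac{\sum_j w_jx_j}{\sum_j w_j}.
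$$

We write $F(x)$ when the weights are equal. A nonnegative kernel $K$, with rows $K_i$, smooths an outcome vector $y$ into $A(K,y)=Ky/K\mathbf 1$, where the division is entrywise. Zero rows have no weight and are omitted. The group-free inequality is $F(A(K,y),K\mathbf 1)$.

#### 2.1.2 Additive decomposability

**Proposition 1 (Generalized additive decomposability [7]).** *Let $K\in\mathbb R_+^{n\times n}$ have all column sums equal to $1$, and let $y\in\mathbb R_{++}^n$ have mean $\mu$. Put $w=K\mathbf 1$ and $m=A(K,y)$. For every $\alpha\in\mathbb R$,*

$$
F(y)=\sum_i\frac{w_i}{n}\Big(\frac{m_i}{\mu}\Big)^{\alpha}F(y,K_i)+F(m,w).\tag{1}
$$

The proof, in Appendix A.1, applies $\phi$ to the factorization $y_j/\mu=(m_i/\mu)(y_j/m_i)$ and sums. The partition theorem is a special case of (1) and is not used.

Liu et al. write the factor $(m_i/\mu)^\alpha$ as $\psi(m_i)/\psi(\mu)$, where $\psi$ (their $q$) is the weight function in the partition theorem. The two expressions agree. To see this, take a nonconstant group with any prescribed mean, and add a constant group that brings the overall mean to $\mu$. Only one within-group term is nonzero, so (1) determines its coefficient.

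### 2.2 Analysis of confounding attributes

We use the setting of [7, Section 2.4]. A sensitive attribute splits $n$ individuals into two equal classes. Outcomes are binary, with positive rates $\frac12+\epsilon$ and $\frac12-\epsilon$ in the two classes, where $0\le\epsilon\le\frac12$. As in that section, inequality now means variance divided by squared mean, which is twice the index with $\alpha=2$. The ground-truth inequality is $\Delta_b^0=4\epsilon^2$.

Fix $p,q>0$. The kernel is $K=K_s+\sum_cK_c$, with the following properties.

- $K_s(i,j)$ equals $p$ when $i$ and $j$ are in the same class, and $0$ otherwise.
- Each confounder $c$ partitions the population into blocks of equal size. Its kernel $K_c$ is positive within blocks, zero across blocks, and has constant row sums $\lambda_c$.
- The entries of $\sum_cK_c$ sum to at most $qn^2/2$.
- $K$ is column-normalized up to a scalar. This is automatic when each $K_c$ is symmetric.

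We call a confounder *uniform* if all nonzero entries of $K_c$ are equal, as they are for $K_s$. Let $\Delta_b'$ be the group-free inequality computed with $K$, and set

$$
\delta=2\epsilon,\qquad a=\frac p{p+q},\qquad b=\frac q{p+q}.
$$

Proposition 2 of [7] asserts that

$$
a^2\delta^2\ \le\ \Delta_b'\ \le\ \delta^2+b^2(1-\delta^2).\tag{2}
$$

This assertion needs another hypothesis. Define the *smoothed gap* $X_c$ as the mean of $A(K_c,y)$ over the first class minus its mean over the second. Before smoothing, the gap is $\delta$.

**Proposition 2 (Conditional inequality bounds).** *If $0\le X_c\le\delta$ for every confounder $c$, then (2) holds.*

The condition says that no confounder reverses or widens the gap. For example, it holds for a uniform confounder whose blocks all contain the two classes in equal numbers ($X_c=0$). It also holds for one whose blocks each lie inside a class ($X_c=\delta$).

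Without the condition, both endpoints must change. Write $r_+=\max(r,0)$.

**Proposition 3 (Sharp inequality bounds).** *Suppose that the confounders are uniform and that $\delta<1$. Let*

$$
\ell(x)=(a\delta-bx)^2+b^2\,\frac{1-\delta}{1+\delta}\left(\frac{x(\delta+x)}{1-\delta-x}\right)^2 .
$$

*Then*

$$
\min_{0\le x\le(1-\delta)/2}\ell(x)\ \le\ \Delta_b'\ \le\ \delta^2+b^2(1-\delta^2)+\frac{b(1-\delta)}2\,(2a\delta-b)_+ .\tag{3}
$$

*For all $p,q>0$ and rational $\delta\in[0,1)$, these endpoints are the infimum and the maximum of $\Delta_b'$ over all such instances, with $n$ allowed to vary. The simpler bound $\Delta_b'\ge a^2\delta^4$ also holds.*

The excluded case $\delta=1$ is covered by Proposition 2, as we check in Appendix A.4.

## 3 Applications

We apply the analysis to the question of when (2) fails.

### 3.1 Setting

Take $n=6$, classes $\{1,2,3\}$ and $\{4,5,6\}$, and outcomes $y=(1,1,0,1,0,0)$. Let $p=3$ and $q=1$. Then $\delta=1/3$, and (2) asserts that

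$$
\tfrac1{16}\le\Delta_b'\le\tfrac16 .
$$

Each row of Table 1 describes an instance with one uniform confounder, of total mass $18=qn^2/2$.

### 3.2 Results

In both instances $K$ is symmetric with row sums $12$, and $K_sy=(6,6,6,3,3,3)$. The vector $Ky$ has mean $6$, so $\Delta_b'=\operatorname{var}(Ky)/36$.

**Table 1: Counterexamples to both sides of (2).**

| Blocks of $K_c$ | Entry | $Ky$ | $\operatorname{var}(Ky)$ | $\Delta_b'$ | $X_c$ |
|---|---|---|---|---|---|
| $\{1,3,5\},\{2,4,6\}$ | $1$ | $(7,8,7,5,4,5)$ | $2$ | $\frac1{18}<\frac1{16}$ | $-\frac19$ |
| $\{1,2\},\{3,4\},\{5,6\}$ | $\frac32$ | $(9,9,\frac{15}2,\frac92,3,3)$ | $\frac{27}4$ | $\frac3{16}>\frac16$ | $\frac23$ |

The first confounder reverses the gap. The second doubles it and attains the upper bound in (3).

The faulty step in [7] is the second lemma of its Appendix A.2. That lemma claims that inequality is smallest when the confounders smooth $y$ to a constant, and largest when they leave $y$ unchanged. These two choices do give the endpoints of (2), but Table 1 shows that they need not be extremal.

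Proposition 3 gives the extent of the failure for uniform confounders and rational $0<\delta<1$. Since $\ell(0)=a^2\delta^2$ and $\ell'(0)=-2ab\delta<0$, the lower bound in (2) has a counterexample for every $p,q>0$. The upper bound in (2) holds for all instances exactly when $2a\delta\le b$, that is, when $q\ge4p\epsilon$.

## 4 Related work and Discussion

**Decomposable inequality measures.** The partition theorem is classical; see Shorrocks [9]. Its kernel extension is due to Liu et al. [7]. Banerjee et al. [2] decompose Bregman information over clusters, and Adlam et al. [1] prove a corresponding law of total variance from the three-point identity.

The shortest related argument we know is the tower-property identity for Jensen gaps, recorded by Hu and Wang [5, Section 2.3]. Proposition 1 can be deduced from it by introducing the joint law $K_{ij}/n$, expressing $F$ as a Jensen gap divided by a power of the mean, and renormalizing each conditional gap. Our proof rests on the same cancellation but needs none of these conversions, since the product rule already contains the within-group weights. The saving over that route is modest. The saving over [7] is the whole reduction to partitions, together with the partition theorem itself.

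The product rule is the familiar one for deformed logarithms, which underlies the pseudo-additivity of Tsallis entropy [10, 3]. We claim no novelty for it.

**Ecological inference.** Robinson [8] showed that aggregation can enlarge an association or reverse its sign, and Table 1 is an instance of this effect. Inequality (8) below is an averaged form of the bounds of Duncan and Davis [4]. Huang [6, Theorem 10.1] gives sharp bounds of that kind on individual-level covariance when the block means are known. Proposition 3 instead fixes the individual-level distribution and lets the blocks vary. We know of no earlier correction of (2).

**Limitations.** Propositions 2 and 3 keep the assumptions of balanced classes and balanced binary outcomes. Sharpness allows the population size to vary, so a fixed $n$ may admit a narrower interval. Proposition 3 also requires uniform confounders. If weights may vary within blocks, the counterexamples and Proposition 2 still apply, and Lemma 4 with the triangle inequality gives $(a\delta-b)_+^2\le\Delta_b'\le(a\delta+b)^2$.

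## 5 Conclusion

Additive decomposability over kernels follows from one product rule. The effect of confounding is described by one squared norm, whose cross term is proportional to the smoothed gap between the classes. The bounds stated in [7] hold when smoothing neither reverses nor widens this gap. For arbitrary uniform confounders, they should be replaced by (3).

## A Proofs

### A.1 Proposition 1

*Proof.* For $r,t>0$, the definition of $\phi$ gives

$$
\phi(rt)=r^\alpha\phi(t)+\phi(r)\cdot\begin{cases}1&\alpha\ne1,\\ t&\alpha=1.\end{cases}\tag{4}
$$

Put $r=m_i/\mu$ and $t=y_j/m_i$, multiply by $K_{ij}/n$, and sum over $i$ and $j$. The left side becomes $F(y)$, because each column of $K$ sums to $1$. Both $1$ and $y_j/m_i$ have $K_i$-weighted mean $1$, so in either case the right side becomes

$$
\sum_i\frac{w_i}n\Big(\frac{m_i}\mu\Big)^\alpha F(y,K_i)+\sum_i\frac{w_i}n\,\phi\Big(\frac{m_i}\mu\Big).
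$$

The last sum is $F(m,w)$, since $\sum_iw_i=n$ and $\sum_iw_im_i=n\mu$. ∎

### A.2 Lemma for Propositions 2 and 3

Use the inner product $\langle f,g\rangle=\frac1n\sum_if_ig_i$ and its norm. Let $z=2y-\mathbf 1$, and let $s$ equal $+1$ on the first class and $-1$ on the second. Both are unit vectors with mean zero, and $\langle s,z\rangle=\delta$.

The matrices $P=K_s/(pn/2)$ and $Q_c=K_c/\lambda_c$ are row-stochastic. They satisfy $Pz=\delta s$ and $\langle s,Q_cz\rangle=X_c$.

**Lemma 4.** *There is a convex combination $Q$ of $P$ and the $Q_c$ such that, with $v=Qz$ and $X=\langle s,v\rangle$,*

$$
\Delta_b'=\|a\delta s+bv\|^2=a^2\delta^2+2ab\delta X+b^2\|v\|^2.\tag{5}
$$

*Moreover, $\|v\|\le1$.*

*Proof.* The rows and columns of $K$ sum to $\lambda=pn/2+\sum_c\lambda_c$, and the mass bound gives $\sum_c\lambda_c\le qn/2$. Thus $K/\lambda$ is a convex combination of $P$ and the $Q_c$ with weight at least $a$ on $P$. Write it as $aP+bQ$. Then

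$$
A(K,y)=\tfrac12(\mathbf 1+a\delta s+bv).
$$

This vector has mean $\frac12$ because $K/\lambda$ is doubly stochastic, and the weights $K\mathbf 1$ are equal. Dividing its variance by $\frac14$ gives (5). Each $v_i$ is an average of signs, so $\|v\|\le1$. ∎

### A.3 Proposition 2

*Proof.* The number $X$ is a convex combination of $\delta$ and the $X_c$, so $0\le X\le\delta$. By (5) and $a+b=1$,

$$
a^2\delta^2\le\Delta_b'\le a^2\delta^2+2ab\delta^2+b^2=\delta^2+b^2(1-\delta^2).\tag{6}
$$

∎

### A.4 Proposition 3

*Proof.* For uniform confounders, $Q$ is a convex combination of block-averaging operators. Choose one of their partitions according to its coefficient, and take the block containing a uniformly random individual. Let $u,t\in[-1,1]$ be the means of $z$ and $s$, respectively, on that block. Then

$$
X=\mathbb E[ut],\qquad Y:=\langle z,v\rangle=\mathbb E[u^2],\qquad \|v\|^2\le Y,\tag{7}
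$$

where the inequality follows from convexity of the squared norm. Since $|z_i\pm s_i|=1\pm z_is_i$, the triangle inequality gives

$$
\mathbb E|u\pm t|\le1\pm\delta.\tag{8}
$$

In the excluded case $\delta=1$, we have $s=z$. Each $Q_c$ is an orthogonal projection, so $X_c=\|Q_cz\|^2\in[0,1]$ and Proposition 2 applies. From now on, $\delta<1$.

**Upper bound.** Put $r=2a\delta$. By (5) and (7),

$$
\Delta_b'\le a^2\delta^2+b(rX+bY).
$$

We have $u^2\le1$, $u(u+t)\le|u+t|$, and $ut\le(u+t)^2/4\le|u+t|/2$. Taking expectations and using (8),

$$
Y\le1,\qquad X+Y\le1+\delta,\qquad X\le\tfrac{1+\delta}2 .
$$

If $r\le b$, then

$$
rX+bY=r(X+Y)+(b-r)Y\le b+r\delta .
$$

If $r>b$, then

$$
rX+bY=b(X+Y)+(r-b)X\le b+r\delta+(r-b)\tfrac{1-\delta}2 .
$$

With the equality in (6), these give the upper bound in (3).

**Lower bound.** Cauchy–Schwarz against $z$ in (5) gives the simpler bound

$$
\Delta_b'\ge(a\delta^2+bY)^2\ge a^2\delta^4 .
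$$

For the sharp bound, project onto the orthonormal pair $s$ and $(z-\delta s)/\sqrt{1-\delta^2}$. This gives

$$
\Delta_b'\ge(a\delta+bX)^2+\frac{b^2(Y-\delta X)^2}{1-\delta^2},\tag{9}
$$

with equality when $v\in\operatorname{span}(s,z)$. If $X\ge0$, the right side is at least $a^2\delta^2=\ell(0)$.

Otherwise, put $x=-X$ and let $I$ be the indicator of $ut<0$. Then $x\le\mathbb E[|ut|I]$. When $I=1$, the quantity $|u-t|=|u|+|t|$ is at least $2|ut|$, and also at least $|ut|+t^2$. Hence (8) gives

$$
2x\le1-\delta,\qquad \mathbb E[t^2I]\le1-\delta-x .
$$

By Cauchy–Schwarz, $x^2\le Y\,\mathbb E[t^2I]\le Y(1-\delta-x)$. Therefore

$$
Y-\delta X\ge\frac{x^2}{1-\delta-x}+\delta x=\frac{(1-\delta)\,x(\delta+x)}{1-\delta-x}\ge0 .\tag{10}
$$

Substituting into (9) yields $\Delta_b'\ge\ell(x)$.

**Sharpness.** Give the confounders total mass exactly $qn^2/2$. Then $Q$ can be any convex combination of averaging operators over partitions with equal blocks. Divide the population into four cells according to $(s_i,z_i)$. The cells $(+,+)$ and $(-,-)$ each have size $n(1+\delta)/4$. The cells $(+,-)$ and $(-,+)$ each have size $n(1-\delta)/4$. We choose $n$ so that all sizes specified here and below are even integers.

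*Maximizer.* If $r\le b$, partition by outcome. Then $v=z$, which attains the upper bound.

If $r>b$, form pairs within $(+,+)$ and within $(-,-)$, and pair each member of $(+,-)$ with a member of $(-,+)$. Then $v=(s+z)/2$, and $X=Y=\|v\|^2=(1+\delta)/2$. Every inequality used for this case is an equality.

*Minimizer.* Fix a rational $x\in[0,(1-\delta)/2]$ and put $k=n(1-\delta-2x)/4$. Let $B_+$ consist of the cell $(+,-)$ and $k$ members of $(+,+)$. Let $B_-$ consist of the cell $(-,+)$ and $k$ members of $(-,-)$. Let $B_0$ contain everyone else.

Each of $B_\pm$ has size $n(1-\delta-x)/2$, with $t=\pm1$ and $u=\mp x/(1-\delta-x)$. If $B_0$ is nonempty, it has $u=0$. Thus

$$
X=-x,\qquad Y=\frac{x^2}{1-\delta-x},
$$

and the first inequality in (10) is an equality.

To make the blocks equal in size, replicate the population $M$ times, where $M$ is a common multiple of the nonzero block sizes. Regroup the copies of each nonempty block $B$ into blocks of size $M$, each containing $M/|B|$ copies of $B$. This preserves the distribution of $(u,t)$.

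Finally, take as confounders the images of this partition under all permutations that preserve the four cells, with equal weights. The values of $X$ and $Y$ do not change. The vector $v$ is now constant on each cell, and by the symmetry of the construction it takes opposite values on opposite cells. Hence $v\in\operatorname{span}(s,z)$, so (9) is an equality and $\Delta_b'=\ell(x)$. Since $\ell$ is continuous, its infimum over rational $x$ in the interval is the lower endpoint of (3). ∎
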